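# A single-exponential approximation scheme for graph matching and the Fourier gap of quadratic assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the exponential time hypothesis (ETH), the quadratic assignment problem (QAP) cannot be solved exactly in time $n^{o(n)}$. Kondor bounded its optimum from above using the trace norms of the Fourier components of the objective function.

In this paper we show that the shortfall from this bound can be minimized to within a factor $1+\varepsilon$ by a randomized algorithm with $(1/\varepsilon)^{O(n)}$ arithmetic operations. The same holds for the squared Frobenius distance between two arbitrary real matrices up to relabeling, and hence for the edge edit distance between unweighted graphs. For integer matrices at squared distance $D$, a deterministic variant is exact and takes $(2+D/n)^{O(n)}$ operations.

Under randomized Gap-ETH, both running times for the matrix distance are optimal up to the constant in the exponent. Under randomized ETH, no such scheme exists with the Gilmore–Lawler bound in place of the Fourier bound.

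## 1 Introduction

For real $n\times n$ matrices $A,A'$ with zero diagonal, the **quadratic assignment problem** asks for a permutation $\sigma\in\mathbb S_n$ maximizing

$$f(\sigma)=\sum_{i,j}A_{\sigma(i),\sigma(j)}A'_{i,j}.\tag{1.1}$$

Its special case, the traveling salesman problem, can be solved in time $2^{O(n)}$ [11]. For the general problem, ETH rules out time $n^{o(n)}$, because subgraph isomorphism is another special case [6].

Kondor [12] based a branch-and-bound algorithm on the inequality

$$\max_\sigma f(\sigma)\le\beta(f):=\frac1{n!}\sum_{\lambda\vdash n}d_\lambda\|\widehat f(\lambda)\|_1.\tag{1.2}$$

Here $\widehat f(\lambda)=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$, the $\rho_\lambda$ are the orthogonal irreducible representations, $d_\lambda$ are their dimensions, and $\|\cdot\|_1$ is the trace norm. He bounded the work per node, but left the size of the search open. This raises the question of whether the Fourier bound has any provable algorithmic advantage over the classical Gilmore–Lawler (GL) bound.

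We show that it does. The **Fourier gap** $\beta(f)-f(\sigma)$ is an instance of the **graph distance**

$$Q(\sigma)=\sum_{u,v}\big(A_{u,v}-B_{\sigma(u),\sigma(v)}\big)^2,\qquad D=\min_\sigma Q(\sigma).\tag{1.3}$$

For adjacency matrices of undirected graphs, $D/2$ is the least number of edge insertions and deletions that make the graphs isomorphic. We count arithmetic operations, comparisons and square roots at unit cost, and take $0<\varepsilon\le1/2$. Our results are the following.

1. For all real $A,B$, a randomized algorithm finds $\sigma$ with $Q(\sigma)\le(1+\varepsilon)D$ in $(1/\varepsilon)^{O(n)}$ operations (Theorem 6.1).
2. For every QAP (1.1), the same number of operations gives $\sigma$ with $\max f-f(\sigma)\le\varepsilon(\beta(f)-\max f)$ (Corollary 6.1).
3. For integer $A,B$, a deterministic algorithm minimizes $Q$ exactly in $(2+D/n)^{O(n)}$ operations (Theorem 6.2).
4. Under randomized ETH, the analog of result 2 for the GL bound is false. Under randomized Gap-ETH, results 1 and 3 are optimal up to the constant in the exponent (Section 7).

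The algorithm merges nodes of the search tree by forgetting most of each partial assignment. An assignment is forgotten either at random, with a compensating reweighting, or after certifying that it hardly interacts with the remaining choices. We show that an optimal permutation can be followed while remembering only $O(n\log(1/\varepsilon))$ bits, and that no strategy gains much by exploiting what was forgotten.

**Related work** Arora, Frieze and Kaplan [2] obtain additive error $\varepsilon n^2$ for bounded entries in time $n^{O(\log n/\varepsilon^2)}$. For fixed $\varepsilon$, this gives a constant ratio for (1.3) only when $D=\Omega(n^2)$. Approximating edit distance within any constant factor is NP-hard [3], and computing it is NP-hard even for trees [10]. Guessing the edits and applying Babai's isomorphism test [4] takes time $n^{O(D+\operatorname{polylog}n)}$. That is faster than result 3 for $D=o(n/\log n)$, but is already $n^{\Theta(n)}$ for $D=\Theta(n)$. Polynomial-time approximations of the QAP itself have ratios that grow with $n$ [5, 13]. To our knowledge, no constant-factor approximation of edit distance in time $n^{o(n)}$ was known.

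We borrow several ideas. Individualization and refinement give Goldberg's $2^{O(n)}$ isomorphism test [9], which covers the case $D=0$. Our splitting argument is a noise-tolerant relative of that method. We also use sampled partial assignments [2], randomized truncation of a sum over scales [17], coloring in the spirit of [1], and games against nature [15].

## 2 The Fourier gap and the graph distance

The quantity $\beta(f)$ is the norm of $f$ in Eymard's Fourier algebra [8]. The next result specializes the standard factorization attaining that norm.

**Proposition 2.1.** *From $A,A'$ one can compute in polynomial time real $n\times n$ matrices $C,C'$ such that, for all $\sigma$,*
$$\beta(f)-f(\sigma)=\tfrac12\sum_{i,j}\big(C'_{i,j}-C_{\sigma(i),\sigma(j)}\big)^2.$$

*Proof.* Under relabeling, the matrices with zero diagonal decompose orthogonally into $m_\lambda$ copies of each $\rho_\lambda$. Here $m_{(n-1,1)}\le2$, the partitions $(n)$, $(n-2,2)$ and $(n-2,1,1)$ occur at most once, and no others occur. The decomposition is obtained from the symmetric and antisymmetric parts and their row sums.

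Let $X_\lambda,Y_\lambda\in\mathbb R^{d_\lambda\times m_\lambda}$ be the coordinates of $A,A'$. Then $f(\sigma)=\sum_\lambda\operatorname{tr}(\rho_\lambda(\sigma)^\top X_\lambda Y_\lambda^\top)$. By Fourier inversion, $X_\lambda Y_\lambda^\top=(d_\lambda/n!)\widehat f(\lambda)$.

Take a singular value decomposition $U_\lambda\Sigma_\lambda V_\lambda^\top$ of this matrix, whose rank is at most $m_\lambda\le2$. Let $C,C'$ have coordinates $U_\lambda\Sigma_\lambda^{1/2}$ and $V_\lambda\Sigma_\lambda^{1/2}$, padded with zero columns. They define the same function $f$, and $\|C\|_F^2=\|C'\|_F^2=\beta(f)$. Expanding the square gives the claim. ∎

It suffices to treat symmetric matrices. To see this, let $a>0$ be an integer bounding all entries of $A,B$ in absolute value, and let $W=10an$. Replace each index $u$ by two indices $u',u''$. Give the pair $\{u',v''\}$ the entry $A_{u,v}+W\mathbf 1_{u=v}$, give $u'$ the diagonal entry $W$, and set all other entries to zero. Do the same for $B$, and sum squared differences over unordered pairs, including the diagonal.

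A permutation induced by $\sigma\in\mathbb S_n$ then costs $Q(\sigma)\le4a^2n^2$. Every other permutation costs at least $(W-2a)^2\ge64a^2n^2$. Accordingly, the algorithms below take $A,B$ symmetric and use

$$Q(\sigma)=\sum_{u\le v}z_{uv}^2,\qquad z_{uv}=A_{u,v}-B_{\sigma(u),\sigma(v)}.$$

We call indices of $A$ **vertices** and indices of $B$ **labels**. We write $\operatorname{med}(A_u,K)$ for the lower median of $(A_{u,v})_{v\in K}$, and similarly for $B$. We repeatedly use the following fact: if $|K|>2k$ and all but $k$ of the values lie in an interval, then the median lies in that interval.

## 3 Formulating the search as a game on cosets

Fix a power of two $\eta\le2^{-5}$. The **scales** are the integers from $j_0=3\log_2(1/\eta)$ to $j_1=j_0+\lceil\log_2n\rceil$. For each scale $j$, put

$$\theta_j=4^{-j},\qquad k_j=2^{5j},\qquad N_j=4k_j^2.$$

A scale is **coarse** if $N_j\le n$, and **fine** otherwise.

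Each vertex $u$ will have a scale $\ell(u)$, called its **level**. For $\ell(u)\le j\le j_1$, define

$$\varphi_{u,j}(z)=\begin{cases}(z^2-4^{-j})_+& j=\ell(u),\\ (\min\{z^2,4^{1-j}\}-4^{-j})_+& j>\ell(u).\end{cases}$$

These functions are nondecreasing in $|z|$, vanish for $|z|\le2^{-j}$, and sum to $(z^2-4^{-j_1})_+$. For $z\ge0$,

$$\sum_j\varphi_{u,j}(z+24\theta_j)\le(1+\eta)z^2,\qquad \sum_j\varphi_{u,j}\big((z-24\theta_j)_+\big)\ge(1-\eta)z^2-4^{-j_1}.\tag{3.1}$$

Indeed, $24\theta_j\le2^{-j-1}$, so the $j$th terms of both sums vanish unless $z>2^{-j-1}$. In that case they differ by at most $96z\theta_j\le192\cdot2^{-j}z^2$. These differences sum to at most $\eta z^2$.

We describe a one-player game with chance moves. A **position** consists of the following data.

- A **color** $(\ell,c)$ for each vertex and label, where the scale $\ell$ is its level and $1\le c\le k_\ell^2+1$.
- Sets $U,V$ of **free** vertices and labels.
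- For each scale $j$, a partition $\Pi_j$ of $(U,V)$ into **cells** $(K,K')$ with $|K|=|K'|$. At a coarse scale, each cell has size $1$ or size greater than $2k_j$. At a fine scale, the only cell is $(U,V)$.
- A set of **records** $(u,p,j,w)$, with weight $w\in\{1,2^j\}$. A record remembers that $u$ was assigned to $p$.
- **Tags** in $\{1,\dots,k_j^2+1\}$ on some pairs $(u,j)$ and $(p,j)$.

The bijections respecting $\Pi_j$ form a two-sided coset of a Young subgroup. Branching to subgroups other than $\mathbb S_k$ was raised as a possibility in [12, §7.1].

Given a record $(u,p,j,w)$ and a cell $(K,K')$ of $\Pi_j$, define the **center** $m=\operatorname{med}(B_p,K')$ and the **offsets**

$$x(v)=A_{u,v}-m\quad(v\in K),\qquad y(q)=B_{p,q}-m\quad(q\in K').$$

A vertex or label is **far** if its offset exceeds $6\theta_j$ in absolute value. For $v,q$ in a common cell, $A_{u,v}-B_{p,q}=x(v)-y(q)$.

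The player starts by choosing the colors. Initially everything is free, each $\Pi_j$ has one cell, and there are no records or tags. The moves are as follows.

**Refine.** Subdivide one or more cells at coarse scales, respecting the size rule. Each new singleton $(\{v\},\{q\})$ cut from a cell $(K,K')$ of $\Pi_j$ with $\ell(v)\le j$ must pass a test. There must be no equally tagged pairs $(u,j)$ and $(p,j)$ with

$$|A_{u,v}-\operatorname{med}(A_u,K)|>12\theta_j\quad\text{and}\quad|B_{p,q}-\operatorname{med}(B_p,K')|>12\theta_j.\tag{3.2}$$

**Assign.** Choose free $v,q$ of the same color that form a singleton cell at every coarse scale. Pay

$$(A_{v,v}-B_{q,q})^2+\sum_{\text{records }(u,p,j,w)}w\,\varphi_{u,j}(A_{u,v}-B_{p,q}).$$

Remove $v,q$ from $U,V$ and from the partitions. Create records $(v,q,j,1)$ for $\ell(v)\le j\le j_1$.

**Toss.** Choose a record $(u,p,j,1)$ with $j>\ell(u)$, such that each cell of $\Pi_j$ contains at most $N_j$ far vertices and at most $N_j$ far labels. With probability $2^{-j}$ the record survives, with weight $2^j$. Otherwise it is deleted.

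**Close.** Choose a record $(u,p,j,w)$ at a coarse scale. There must be at most $k_j$ far vertices and at most $k_j$ far labels in total. No far vertex of level greater than $j$ may share its color with a far label. Pay

$$w\sum_{v\in U}\varphi_{u,j}(|x(v)|+18\theta_j)+w\sum_{q\in V}\varphi_{u,j}(|y(q)|+18\theta_j).$$

Delete the record, and put one common tag of the player's choice on $(u,j)$ and $(p,j)$.

**Resign.** Pay $4n$ and stop.

A play is **complete** when $U$ becomes empty. Its Assign moves then define a permutation $\sigma$. Positions never repeat, and plays have bounded length. Since partitions are only refined, $v$ and $\sigma(v)$ lie in a common cell of each $\Pi_j$ for as long as they are free.

## 4 Bounding the cost of forgetting

This section concerns arbitrary strategies. We first show that closing a record never underpays.

**Proposition 4.1.** *In a complete play, suppose $(u,p,j,w)$ is closed while $v$ is free, and let $q=\sigma(v)$. At that moment, $\min\{|x(v)|,|y(q)|\}\le18\theta_j$. Consequently, the terms paid for $v$ and $q$ total at least $w\varphi_{u,j}(z_{uv})$.*

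*Proof.* Suppose both offsets exceed $18\theta_j$ in absolute value. The color condition in Close gives $\ell(v)\le j$. The cell of $v$ is not a singleton, since then $y(q)=0$.

So $(v,q)$ is later cut from a subcell $(K,K')$ of size greater than $2k_j$. At most $k_j$ members of each side were far when the record was closed. Both medians in (3.2) therefore lie within $6\theta_j$ of the old center. Hence both inequalities in (3.2) hold. As $(u,j)$ and $(p,j)$ have the same tag, that Refine move was illegal.

The last claim follows from $|z_{uv}|\le\max\{|x(v)|,|y(q)|\}+18\theta_j$. ∎

A toss is unbiased, but the player sees its outcome before making later choices. The next result limits the resulting advantage.

**Proposition 4.2.** *For any strategy, let $P$ be the total payment. Let $\widetilde Q=Q(\sigma)$ for a complete play, and $\widetilde Q=4n$ for a resigned play. Then*
$$\mathbb E P\ge(1-3\eta)\,\mathbb E\widetilde Q-O(\eta n).$$

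*Proof.* Fix a scale $j$, and number its tosses $t=1,2,\dots$. Let toss $t$ concern $(u_t,p_t)$, and let $\omega_t\in\{0,2^j\}$ be the resulting weight. All these records have the same cost function $\varphi$, which is bounded by $4^{1-j}$.

Put $\kappa=\eta2^{j-1}$. If $g_t\in[0,4^{1-j}]$ is determined before toss $t$, then, conditionally on the past,

$$\mathbb E\,e^{-\kappa\omega_tg_t}\le1-\kappa g_t+\tfrac12\kappa^22^jg_t^2\le e^{-\kappa(1-\eta)g_t}.$$

Thus, for the partial sums $Y$ of $\sum_t(1-\eta-\omega_t)g_t$, the process $e^{\kappa Y}$ is a supermartingale starting at $1$. By the maximal inequality, $\mathbb E\sup Y\le1/\kappa$.

Put $\tau=6\theta_j$, and call an offset **very far** if its absolute value exceeds $2\tau$. A vertex and a label in a common cell **meet** at a toss if both are far and at least one is very far. Let $\psi(x)=\varphi((|x|-\tau)_+)$. If $v,q$ share a cell but do not meet, then $z=x(v)-y(q)$ satisfies

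$$\varphi((|z|-2\tau)_+)\le\psi(x(v))+\psi(y(q))\le\varphi(z).\tag{4.1}$$

If one offset is at most $\tau$ in absolute value, this follows from the triangle inequality. Otherwise both are at most $2\tau$, and all three expressions vanish.

We use three families of processes $Y$, each stopped when one of its indices is assigned:

- $Y_v$, with $g_t=\psi(x_t(v))$;
- $Y_q$, with $g_t=\psi(y_t(q))$;
- $Y_{vq}$, with $g_t=0$ before the first meeting of $v,q$, and $g_t=\varphi(A_{u_t,v}-B_{p_t,q})$ from that toss onward.

At the first meeting of $v,q$, choose a very far member of the pair. If this is the $i$th toss at which that member is very far, set $\nu_{vq}=1/(N_ji^2)$. For pairs that never meet, set $\nu_{vq}=0$.

By the condition in Toss, a vertex or label meets at most $N_j$ partners at one toss. Hence $\sum_{v,q}\nu_{vq}\le2n\sum_i i^{-2}\le4n$. Each $\nu_{vq}$ is fixed before $Y_{vq}$ starts to move. Using final values of $Y_{vq}$, it follows that

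$$Z_j=\sum_v\sup Y_v+\sum_q\sup Y_q+\frac1\kappa\sum_{v,q}\nu_{vq}e^{\kappa Y_{vq}}$$

is nonnegative and satisfies $\mathbb EZ_j\le6n/\kappa$.

Now consider a complete play, a vertex $v$, and $q=\sigma(v)$. For each toss made while $v$ is free, let $h_t(v)$ be the middle expression in (4.1) before the first meeting of $v,q$. From that meeting onward, let $h_t(v)=\varphi(z_{u_tv})$. Then

$$\sum_t(1-\eta-\omega_t)h_t(v)\le\sup Y_v+\sup Y_q+Y_{vq}.$$

If $v,q$ never meet, then $Y_{vq}=0$. If they meet, the inequality $a\le e^a$ gives

$$\kappa Y_{vq}\le\nu_{vq}e^{\kappa Y_{vq}}+\ln N_j+2\ln i.$$

At each of the $i-1$ earlier tosses counted by $i$, one member was very far and the other was not far. At such a toss, $|z_{u_tv}|>\tau$. The vertices $u_t$ are distinct, so $i\le1+E_v/\tau^2$, where $E_v$ is the sum of $z_{uv}^2$ over the vertices $u$ assigned before $v$. Thus $\ln i\le E_v+O(j)$. Summing over $v$ gives

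$$\sum_v\sum_t(1-\eta-\omega_t)h_t(v)\le Z_j+\frac{2Q(\sigma)+O(jn)}{\eta2^{j-1}}.\tag{4.2}$$

For $u$ assigned before $v$, let $W_{u,j,v}$ be the outcome of the toss of $u$'s scale-$j$ record, if that toss was made while $v$ was free. Otherwise let $W_{u,j,v}=1$. By Proposition 4.1, $P$ is at least the diagonal cost plus $\sum W_{u,j,v}\varphi_{u,j}(z_{uv})$.

In each tossed term, replace $\varphi_{u,j}(z_{uv})$ by its lower bound $h_t(v)$. Then apply (4.2), the left inequality of (4.1), and (3.1). Since $\sum_{j>j_0}2^{-j}=\eta^3$, $\sum_{j>j_0}j2^{-j}=O(\eta^2)$ and $n^24^{-j_1}\le\eta$, we obtain

$$P\ge(1-2\eta-4\eta^2)\widetilde Q-O(\eta n)-\sum_jZ_j.$$

This also holds for a resigned play, where $P\ge\widetilde Q$. Finally, $\sum_j\mathbb EZ_j=O(\eta n)$ and $4\eta^2\le\eta$. ∎

## 5 Following an optimal permutation

Suppose $\sigma^*$ satisfies $Q(\sigma^*)\le n$. We construct a strategy that knows $\sigma^*$ and needs little memory. It is used only in the analysis. Write $v^*=\sigma^*(v)$ and $G^*=\sigma^*(G)$, and let $z_{uv}$ refer to $\sigma^*$.

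Put $e_u=\sum_vz_{uv}^2$, and let $\ell(u)$ be the least scale $j$ with $e_u\le2^j$. Since $\sum_ue_u\le2n$, concavity of the logarithm gives

$$\sum_u\ell(u)=O(nj_0).\tag{5.1}$$

Call $uv$ a **$j$-error** if $|z_{uv}|>\theta_j$. If $\ell(u)\le j$, then $e_u\le k_j\theta_j^2$, so $u$ has at most $k_j$ such errors. Let $H_j$ be the graph of $j$-errors between distinct vertices of level at most $j$. Greedily choose a coloring $c_j$ of $H_j$ with $k_j^2+1$ colors, in which distinct vertices at distance at most two have different colors. The strategy gives both $u$ and $u^*$ the color $(\ell(u),c_{\ell(u)}(u))$.

For each coarse $j$, the strategy maintains a partition $\Gamma_j$ of *all* vertices into **classes**, initially trivial. A class $G$ contributes the cell $(G\cap U,(G\cap U)^*)$ to $\Pi_j$ if $|G\cap U|>2k_j$. Otherwise it contributes the singletons $(\{v\},\{v^*\})$ for $v\in G\cap U$.

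For a vertex $u$, a coarse scale $j\ge\ell(u)$ and a class $G\in\Gamma_j$, put

$$\mu_G=\operatorname{med}(B_{u^*},G^*),\qquad a_v=A_{u,v}-\mu_G,\qquad b_v=B_{u^*,v^*}-\mu_G\quad(v\in G).$$

Call $v$ a **candidate** if $|a_v|>2\theta_j$, and a **target** if in addition $|b_v|>\theta_j$. Let $s_G$ be the number of $v\in G$ with $|b_v|>\theta_j$. The class is **crowded** if $s_G>2k_j^2$.

The next result splits a crowded class on both sides of the matching using few bits.

**Proposition 5.1.** *Every crowded class $G$ has a subset $M_G$ with $s_G/4\le|M_G|\le|G|/2$ such that, given $A,B,u,u^*,G,G^*$, both $M_G$ and $M_G^*$ can be specified by $O(|M_G|^{4/5})$ bits.*

*Proof.* Write $k=k_j$ and $\theta=\theta_j$. After possibly changing all signs, assume that at least $s_G/2$ members have $b_v>\theta$.

Let $t_i=4^{-i}\theta$ and $n_i=\#\{v\in G:b_v>t_i\}$. Then $n_i\le|G|/2$ by the choice of $\mu_G$. Take the first $i\ge0$ with $n_{i+1}\le256n_i$. For this $i$, we have $n_i\ge256^ik^2$, so

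$$e_u/t_i^2\le16^ik\le\sqrt{n_i}.$$

Choose $t$ uniformly in $[t_i/2,t_i]$. Say that $v$ is cut if exactly one of $a_v,b_v$ exceeds $t$. A cut vertex with $b_v\le t_i/4$ has $|z_{uv}|\ge t_i/4$, so there are at most $16\sqrt{n_i}$ of these. By Cauchy–Schwarz, the expected number of other cut vertices is at most

$$\frac2{t_i}\sum_{b_v>t_{i+1}}|z_{uv}|\le\frac2{t_i}\sqrt{256n_ie_u}\le32n_i^{3/4}.$$

Fix $t$ with at most $48n_i^{3/4}\le n_i/2$ cut vertices. Let $M_G=\{v\in G:a_v>t,\ b_v>t\}$. Then $n_i/2\le|M_G|\le|G|/2$.

The set $\{v:a_v>t\}$ is an initial segment of $G$ sorted by row $u$ of $A$, and has at most $2|M_G|$ members. To specify $M_G$, give the sign, the length of this segment, and the positions of its cut vertices. Specify $M_G^*$ in the same way using row $u^*$ of $B$. This takes $O(|M_G|^{3/4}\log|M_G|)$ bits. ∎

The strategy calls the procedure in Figure 1 on a free vertex until none is left.

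```
visit(u):
    refine so that (u, u*) is a singleton at all coarse scales
    assign u to u*
    for j = j1 down to level(u):
        if j is coarse:
            compute targets and crowded classes from the current Γ_j
    (a)     split each crowded class G into M_G and G \ M_G
            visit each vertex, if still free, that lies in some M_G
                or is a target in a crowded class
            undo these splits
    (b) if j > level(u): toss the record of u at scale j
        if j is coarse and this record is still present:
    (c)     visit the targets, if still free, in increasing order
            close the record with tag c_j(u)
```

*Figure 1: The reference strategy. Whenever $\Gamma_j$ or $U$ changes, $\Pi_j$ is updated to follow it.*

Each call restores all the partitions $\Gamma_j$ before returning. A split is undone only when $M_G$ has no free vertices, so undoing it does not change $\Pi_j$. Thus the partitions in the game are only refined, as required.

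**Proposition 5.2.** *All moves of the reference strategy are legal, and its expected payment is at most $(1+\eta)Q(\sigma^*)$.*

*Proof.* Fix $u$ and a coarse scale $j$, and write $\theta=\theta_j$. If $v$ is not a target, then $\min\{|a_v|,|b_v|\}\le2\theta$. If also $\max\{|a_v|,|b_v|\}>3\theta$, then $uv$ is a $j$-error.

Consider a nonsingleton cell containing no targets. All but $k_j$ of its members have $|b_v|\le3\theta$, so its center is within $3\theta$ of $\mu_G$. For each of its vertices $v$, we conclude:

$$v\text{ and }v^*\text{ are not both far, and if either is far, then }uv\text{ is a }j\text{-error}.\tag{5.2}$$

Statement (5.2) also holds in singleton cells, where the label has offset zero.

*Toss.* The condition is automatic at fine scales and in cells of size at most $N_j$. After step (a), cells from crowded classes contain no targets, so (5.2) applies to them. In any other cell, at most $2k_j^2$ members have $|b_v|>\theta$, and at most $2k_j^2+k_j$ have $|a_v|>2\theta$. If the cell has more than $N_j$ members, its center is within $\theta$ of $\mu_G$. Hence each side has at most $N_j$ far members.

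*Close.* After the visits in step (c), statement (5.2) holds for every free vertex. This gives the bound $k_j$ on the numbers of far vertices and far labels. Suppose a far vertex $v$ and a far label $w^*$ have the same level $\ell>j$. Then $v\ne w$, and both are neighbors of $u$ in $H_\ell$. Their colors therefore differ.

*Refine.* Suppose the two inequalities (3.2) hold for $(v,v^*)$, with $\ell(v)\le j$ and tagged pairs $(u,j)$ and $(w^*,j)$. As in Proposition 4.1, each median is within $6\theta$ of the corresponding center at closing time. So $v$ was far when $u$'s record was closed, and $v^*$ was far when $w$'s record was closed. By (5.2), $u\ne w$ and both are neighbors of $v$ in $H_j$. Their tags differ, so the test is passed.

*Payment.* Let $u$ be assigned before $v$. At scale $j$, this pair is charged at most once, either when $v$ is assigned or when the record is closed. In the second case, one offset is at most $6\theta$ in absolute value and contributes nothing. The other is at most $|z_{uv}|+6\theta$. So in either case the charge is at most

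$$W_{u,j,v}\,\varphi_{u,j}(|z_{uv}|+24\theta_j).$$

Whether $v$ is free at a toss is decided before the coin is drawn, and the outcome has mean one. We may therefore replace $W_{u,j,v}$ by $1$ in expectation. Now (3.1) gives the bound. ∎

## 6 Computational complexity

A partial assignment can require $\Theta(n\log n)$ bits to describe. The positions reached by the reference strategy need far fewer. Let $R$ be the sum of the scales of all records that survive a toss during the play.

**Proposition 6.1.** *There is a polynomial-time decoder, with access to $A,B$ and the parameters but not to $\sigma^*$, under which every position reached by the reference strategy has a description of length*
$$O\Big(n+j_1+\sum_u\ell(u)+R\Big).$$

*Proof.* We use self-delimiting codes throughout. Let $u_1,\dots,u_h$ be the vertices whose calls are in progress, from outermost to innermost. First give $U$, $V$ and the unordered set $X=\{u_1,\dots,u_h\}$, using $3n$ bits.

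*Colors, tags and fine records.* The colors take $O(\sum_u\ell(u))$ bits. List the tags vertex by vertex and label by label, using $O(j)$ bits for a tag at scale $j$. Each tag comes from a record that has $j=\ell(u)$ or has survived a toss. These two kinds of record are accounted for by $\sum_u\ell(u)$ and $R$, respectively.

List explicitly all fine records of these two kinds. Each takes $O(j+\log n)=O(j)$ bits, because $N_j>n$. Every other record still present belongs to a vertex of $X$.

*The calls in progress.* Give $u_1$, $u_1^*$ and the point reached in the innermost call, using $O(j_1+\log n)$ bits. Inductively, suppose the decoder knows $u_i$, $u_i^*$ and all classes $G,G^*$ at the start of the $i$th call.

For $i<h$, give the current scale $j$ of that call, and say whether it is in step (a) or (c). This takes $O(j)$ bits and determines the remaining records of $u_i$. The decoder can now compute the medians $\mu_G$, the candidates and the crowded classes.

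In step (a), give all the sets $M_G,M_G^*$ by Proposition 5.1, and name the crowded class containing $u_{i+1}$. Either $u_{i+1}\in M_G$, or $u_{i+1}$ is a target. In the latter case it is among at most $s_G+k_j$ candidates in $G$, and its label is among $s_G$ known labels. Thus $u_{i+1}$ and $u_{i+1}^*$ take $O(\log|M_G|)$ further bits. Since $j=O(\log|M_G|)$, the whole call costs $O(\sum_G|M_G|^{4/5})$ bits. If the innermost call has splits in force, describe them in the same way.

In step (c), list the candidates in $X\setminus\{u_1,\dots,u_i\}$ in increasing order. Those preceding $u_{i+1}$ were free when $u_{i+1}$ was chosen, so they are not targets. Each therefore forms a $j$-error with $u_i$. Hence $u_{i+1}$ is among the first $k_j+1$ entries.

Its class is not crowded, since targets in crowded classes were assigned in step (a). Its label is therefore among at most $2k_j^2$ known labels. The call costs $O(j)$ bits, which is accounted for by $\ell(u_i)$ or $R$.

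It remains to sum the costs of the splits currently in force at one scale $j$. The successive sets $M_G$ containing a fixed vertex at least halve in size. All have size at least $k_j^2/2$. Therefore

$$\sum_G|M_G|^{4/5}=\sum_v\sum_{M_G\ni v}|M_G|^{-1/5}=O(nk_j^{-2/5})=O(n4^{-j}).$$

The total over all scales is $O(n)$.

*The cells.* The decoder now knows each $\Gamma_j$ on both sides, and whether $u_h$ has just been made a singleton. To recover $\Pi_j$, it needs only the bijection on the free members of each class with at most $2k_j$ such members.

Every class has at least $k_j^2/2$ vertices, so there are at most $2n/k_j^2$ classes. The bijections therefore take $O(n\log k_j/k_j)$ bits at scale $j$, and $O(n)$ bits altogether. ∎

Combining Propositions 4.2, 5.2 and 6.1 gives our main result.

**Theorem 6.1.** *Given real $n\times n$ matrices $A,B$ and $0<\varepsilon\le1/2$, a randomized algorithm using $(1/\varepsilon)^{O(n)}$ operations finds, with probability at least $9/10$, a permutation with $Q(\sigma)\le(1+\varepsilon)D$.*

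*Proof.* Apply the reduction of Section 2, and suppose first that $D\le n$. Let $\sigma^*$ be optimal.

By (5.1) and Proposition 6.1, there is $L=O(nj_0)$ such that all reference positions have descriptions of length at most $L$ whenever $R\le n$. Call a position **admissible** if the decoder produces it from some string of at most $L$ bits. Restrict the game to admissible positions, forcing resignation whenever a move leads outside them.

There are $2^{O(L)}$ admissible positions. The legality and payment of a move between two positions can be computed in polynomial time. Backward induction therefore finds a strategy of minimum expected payment, including its initial coloring, in $2^{O(L)}$ operations. The algorithm plays this strategy and writes down its assignments.

For the reference strategy, $\mathbb ER\le n\sum_{j>j_0}j2^{-j}\le\eta n$. It is thus forced to resign with probability at most $\eta$. Payments are nonnegative, so Proposition 5.2 bounds the value of the restricted game by $(1+\eta)D+4\eta n$.

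Proposition 4.2 now gives $\mathbb E\widetilde Q\le D+C\eta n$ for an absolute constant $C$. We always have $\widetilde Q\ge D$. Choose $\eta=\Theta(\varepsilon)$ with $10C\eta\le\varepsilon/2$. By Markov's inequality, with probability at least $9/10$ the play is complete and

$$Q(\sigma)\le D+\varepsilon n/2.$$

To remove the assumption on $D$, try every number

$$T=2^i(A_{u,v}-B_{p,q})^2>0,\qquad 0\le i\le\lceil2\log_2n\rceil.$$

For each, multiply both matrices by $\sqrt{n/T}$ and run the algorithm. Return the best permutation found. If there is no such $T$, every permutation is optimal.

If $D>0$, considering the largest term of $Q(\sigma^*)$ shows that some $T$ satisfies $D\le T\le2D$. That run has error at most $\varepsilon T/2\le\varepsilon D$. If $D=0$, the smallest $T$ gives $Q(\sigma)<T$, which forces $Q(\sigma)=0$. ∎

**Corollary 6.1.** *For every real QAP (1.1) and $0<\varepsilon\le1/2$, a randomized algorithm using $(1/\varepsilon)^{O(n)}$ operations finds, with probability at least $9/10$, a permutation with*
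$$\max f-f(\sigma)\le\varepsilon\,(\beta(f)-\max f).$$

*Proof.* Apply Theorem 6.1 to the matrices $C',C$ of Proposition 2.1. ∎

For nonnegative matrices, this error is at most $\varepsilon\|A\|_F\|A'\|_F$, since $\beta(f)\le\|A\|_F\|A'\|_F$ by the proof of Proposition 2.1. The guarantee is relative to the gap, and is not a multiplicative approximation of $\max f$.

With integer entries, chance moves and rounding can both be dropped.

**Theorem 6.2.** *For integer matrices $A,B$, a deterministic algorithm finds a minimizer of $Q$ in $(2+D/n)^{O(n)}$ operations.*

*Proof.* The reduction of Section 2 preserves integrality and $D$. Let $T\ge n$ be a guessed upper bound on $D$. Take $j_0=15$ and $j_1=j_0+\lceil\log_2T\rceil$, and modify the game as follows:

- Assign creates only the record at scale $\ell(v)$, with $\varphi_{v,\ell(v)}(z)=z^2$.
- Close pays $\sum_vx(v)^2+\sum_qy(q)^2$.
- There is no Toss or Resign.

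Offsets are integers and $18\theta_j<1$. By the first assertion of Proposition 4.1, one of $x(v),y(\sigma(v))$ is therefore zero at each closing. Every complete play thus pays exactly $Q(\sigma)$.

Suppose $D\le T$. Run the reference strategy with its loop restricted to $j=\ell(u)$. The legality argument and Proposition 6.1 apply unchanged, with $R=0$. Now $\sum_ue_u\le2T$, so $\sum_u\ell(u)=O(n\log(2+T/n))$. A shortest path computation among positions with descriptions of this order of length finds an optimal permutation.

Start with $T=n$ and double it until a permutation of cost at most $T$ is found. At that point $D\le T$, so the permutation is optimal. If $T$ exceeds $n^2$, use exhaustive search, which is then within the claimed bound. ∎

## 7 Comparison to other bounds, and optimality

**7.1 The Gilmore–Lawler bound.** Let $\mathrm{GL}(f)$ be the value of the linear assignment problem in which matching $i$ to $p$ earns the inner product of the sorted rows $A'_i$ and $A_p$. We use the theorem of Cygan et al. [6]: under ETH, subgraph isomorphism on $n$-vertex graphs has no $2^{o(n\log n)}$ algorithm. Their reduction gives the same conclusion for randomized algorithms under randomized ETH.

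**Proposition 7.1.** *Under randomized ETH, there is no constant $C$ for which a randomized $n^{o(n)}$-time algorithm guarantees*
$$\max f-f(\sigma)\le C\,(\mathrm{GL}(f)-\max f),$$
*even for $0/1$ matrices.*

*Proof.* Let $A'$ be the adjacency matrix of a pattern graph, padded with isolated vertices, and let $A$ be that of a host graph. Then $\max f\le\mathrm{GL}(f)\le\sum_{i,j}A'_{i,j}$. If the pattern embeds in the host, equality holds throughout, and the algorithm must return an embedding. ∎

The two bounds can thus be of similar numerical quality, as observed in [12], and still differ in the complexity of approximating their gaps.

**7.2 The exponents.** Randomized Gap-ETH [7, 14] asserts that, for some constant gap, distinguishing satisfiable 3-CNF formulas of linear size from far-from-satisfiable ones takes randomized time $2^{\Omega(N)}$. The linear-size reductions of [16] then give constants $c,\gamma,\Delta>0$ with the following property. The maximum cut of an $N$-vertex graph of degree at most $\Delta$ cannot be approximated within $\gamma N$ in randomized time $O(2^{cN})$.

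**Proposition 7.2.** *Under randomized Gap-ETH, there is $\kappa>0$ such that, for every sufficiently small fixed $\varepsilon$, no randomized algorithm approximates (1.3) within $1+\varepsilon$ in time $O((1/\varepsilon)^{\kappa n})$. Nor does any solve it exactly in time $O((2+D/n)^{\kappa n})$. Both statements hold for symmetric integer matrices.*

*Proof.* We group variables and guess multiplicities, following the idea of [6]. Fix $t$, put $s=2^t$, and pad the graph with isolated vertices so that $ts$ divides $N$. Partition the vertices randomly into groups of size $ts$.

Delete each edge that lies inside a group or joins the same two groups as another edge. For fixed $t$, the expected number deleted is $O(1)$. Divide each group into $s$ ordered blocks of $t$ vertices, giving $n=N/t$ blocks. Set $A_{u,v}=1$ if an edge joins blocks $u$ and $v$.

A cut gives each block a string in $\{0,1\}^t$. For each group, guess the multiset of its $s$ strings. There are at most $4^n$ guesses in all. The members of these multisets are the labels.

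Suppose the edge between two groups joins position $i$ of a block to position $i'$ of another. For labels $p,q$ of these groups, set $B_{p,q}=1$ exactly when $p_i\ne q_{i'}$. All other off-diagonal entries are zero. Give blocks and labels of the $g$th group the diagonal entry $gW$, with $W$ large enough that every 2-approximate permutation respects the groups.

Such a permutation defines a cut. Its cost (1.3) equals a constant depending on the guess, minus four times the size of that cut. The cost is at most $2\Delta Ns^2$. For the correct guess, a $(1+\varepsilon)$-approximation with $\varepsilon\le\gamma/(\Delta s^2)$ therefore loses at most $\gamma N/2$ cut edges.

Given $\varepsilon$, choose the largest $t$ satisfying this inequality. Then $\log_2(1/\varepsilon)=2t+O(1)$, and the total time is $2^{(2\kappa+O(1/t))N}$, up to polynomial factors. For $\kappa=c/4$ and small $\varepsilon$, this is a contradiction.

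For the exact problem, $D/n\le2\Delta t4^t$. The total time is then $2^{(2\kappa+O(\log t/t))N}$, which gives the same contradiction for large $t$. ∎

## 8 Conclusions

We have shown that the gap between the QAP objective and its Fourier bound admits a single-exponential approximation scheme, although under ETH the exact problem needs time $n^{\Omega(n)}$. The reason is that this gap is a squared distance between two relabeled matrices. Along a good permutation, a row with many unusual entries either has many errors or gives a cheap way to split the remaining vertices.

Our algorithms use exponential space and have large constants in the exponent. They do not bound the number of nodes visited by the particular branch-and-bound procedure of [12]. It remains open whether polynomial space suffices, and whether the scheme extends to assignment problems of order three and higher.
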